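# Tight Landmark Bounds for the Refined Nyström Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined Nyström SVM of Li, Yang, Zhang and Jin (2016) solves a dual problem with an approximate kernel, draws new landmarks in proportion to the dual variables, and trains again. Its existing analysis stops before the new landmarks are drawn. We ask what the draw achieves, and we answer for every bounded kernel, with no incoherence or restricted eigenvalue condition. If the first step has normalized spectral error $\beta$, refinement attains relative objective error $O(\beta^p+\epsilon)$, where $p=1$ for the hinge loss and $p=2$ for the squared hinge loss. Neither exponent can be improved. For the hinge loss we determine the number of landmarks that accuracy $\epsilon$ requires, up to an absolute constant. In particular, keeping a $1-\epsilon$ fraction of a hard margin $\gamma$ on $n$ examples takes $\Theta(N\sqrt{\log n\log N})$ landmarks in the worst case, where $N\asymp 1/(\gamma^2\epsilon)$ and $n$ lies between a polynomial and an exponential in $N$. The standard sampling argument asks for $N^2$. Finally, we show that the step cannot safely be repeated: a second refinement can misclassify about a third of the data, however many landmarks it uses.

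---

The Nyström method (Williams and Seeger, 2001) makes a kernel support vector machine (SVM) affordable by confining the classifier to the span of a few landmarks. The exact classifier lies in the span of its support vectors, so it is natural to let a dual solution choose the landmarks. Hsieh et al. (2014) do this by weighted clustering. Li et al. (2016) use a simpler rule: they sample each example with probability proportional to its dual variable and re-train on the sample's span. Their theorem bounds the error of the first dual solution. The classifier they finally output is supported by experiments.

This leaves a basic question. *How many landmarks must be sampled from a dual solution, and how good is the re-trained classifier?* The answer is unclear even when the dual solution is exact. A sample misses some support vectors, and the resulting error can push a much larger population of non-support vectors across the margin. The sampling rule never sees those examples.

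We show that re-training largely absorbs this error. The span of $m$ sampled landmarks contains a function whose error on any given example decays like $1/m$, although its error in norm may decay only like $1/\sqrt m$. The unseen examples then cost only logarithmic factors, which we determine exactly.

Our contributions are: (i) a guarantee for the output of the two-step method, which for the squared hinge loss proves an advantage over uniform landmarks; (ii) matching lower bounds on the number of landmarks and on the effect of the first-step error; and (iii) an example in which a second refinement destroys a nearly optimal classifier. All results concern the training problem.

## Related Work

We review work on Nyström classifiers, on sparse kernel expansions, and on improving random samples.

Analyses of Nyström classifiers mostly treat uniform or leverage score landmarks, which ignore the labels (Yang et al., 2012; Della Vecchia et al., 2021). Supervised rules were proposed by Hsieh et al. (2014), Li et al. (2016) and Al et al. (2018). We know of no earlier tight bound for landmarks sampled from a dual solution.

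Sampling the terms of an expansion in proportion to their coefficients is Maurey's method (Pisier, 1981). It gives error $O(m^{-1/2})$ in norm, and optimized weights improve this under spectral decay (Chatalic et al., 2023). One can do better by using the kernel to select the points. Sequential greedy selection attains the optimal $\Theta(1/(\gamma^2\epsilon))$ points for a hard margin (Gärtner and Jaggi, 2009), and Cotter et al. (2013) give optimal sparsity for classification error. Discrepancy methods select points with pointwise error close to $1/m$ (Phillips and Tai, 2020; Carrell et al., 2025). In our problem the landmarks are one independent sample and only the weights are free.

It is known that a random sample can be improved after it is drawn. Discarding points lowers its discrepancy (Dwivedi et al., 2019; Smirnov and Vershynin, 2025), and reweighting gives error $O(d/m)$ in dimension $d$ (Hayakawa, 2026). Our weights use the linear feedback of the self-balancing walk of Alweiss et al. (2021), which is also a Kaczmarz update, together with a control variate in the spirit of Oates et al. (2017). These works suggest a rate of $1/m$ up to logarithms. We add the exact dimension-free order for the SVM and the treatment of an inexact dual solution.

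## The Problem and Main Result

### Preliminaries and Motivation

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be examples with $y_i\in\{\pm1\}$, and let $\kappa$ be a kernel with $\kappa(\mathbf x_i,\mathbf x_i)\le1$. Put $z_i=y_i\kappa(\mathbf x_i,\cdot)$. We work in the finite-dimensional span of these vectors. Any vectors in a Euclidean unit ball arise in this way from the linear kernel. For $p\in\{1,2\}$ and $\tau\in[0,1)$ define

$$F_\tau(f)=\frac12\|f\|^2+C\sum_{i=1}^n\big(1-\tau-\langle f,z_i\rangle\big)_+^p,\qquad C=\frac1{\lambda n}.\tag{1}$$

The SVM minimizes $F=F_0$, with minimum value $F_*$. The usual objective, average loss plus $\frac\lambda2\|f\|^2$, is $\lambda F$ and has minimum $R_*=\lambda F_*\le1$. For separable data we allow $p=1$ and $C=\infty$, with $\infty\cdot0=0$. This is the hard margin SVM, for which $F_*=1/(2\gamma^2)$ and $R_*=0$. Rescaling restores a reduced margin:

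$$F\big(f/(1-\tau)\big)\le(1-\tau)^{-2}F_\tau(f).\tag{2}$$

The first step starts from any set of landmarks. Let $P$ project onto their span, let $\widehat K$ be the resulting approximation of the kernel matrix $K$, and write $f_a=\sum_ia_iz_i$. After a change of signs and scale, the sparse-regularized dual of Li et al. is

$$\max_{a\in[0,C]^n}\ (1-\tau)\|a\|_1-\tfrac12\|Pf_a\|^2\tag{3}$$

for $p=1$. For $p=2$ the domain is $a\ge0$ and the objective has the extra term $-\|a\|_2^2/(4C)$. This is the dual of minimizing $F_\tau$ on the range of $P$ (Yang et al., 2015), and the primal solution is $Pf_a$.

Given a solution $a$, the second step draws $m$ landmarks independently with

$$\Pr(\text{example } i)=a_i/A,\qquad A=\|a\|_1.\tag{4}$$

It returns the minimizer $f_{\rm ref}$ of $F$ on their span $V$. For $p=2$ the parameter $\tau$ only multiplies $a$ by $1-\tau$. It therefore has no effect on (4), and we set $\tau=0$ in that case.

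We measure the first step by

$$\beta=C\|K-\widehat K\|_2 .$$

For a target accuracy $\epsilon\in(0,1/4]$ put

$$N=\max\{1,F_*/\epsilon\},\qquad \nu=\max\{R_*,1/n\},\qquad L=\log(e/\nu).$$

The number of landmarks will be governed by

$$\Phi(N,L)=N\cdot\min\Big\{L,\ \sqrt{L\log(e+N^2/L)},\ N\Big\}.\tag{5}$$

The last term is Maurey's bound. Equal weights approximate $f_a$ within $A/\sqrt m$ in norm, and $A$ is of order $F_*$, so order $N^2$ landmarks preserve all margins within $\epsilon$. For many orthonormal $z_i$ with equal $a_i$, no weights give a better rate in norm. We must therefore control the margins directly.

### Reweighting the Sampled Landmarks

Since $f_{\rm ref}$ is optimal on $V$, it suffices to exhibit one good element of $V$. Let $\xi_1,\dots,\xi_m$ be independent, identically distributed vectors in the unit ball, with mean $\mu$ and second moment $\Sigma=\mathbb E\,\xi_1\xi_1^\top$. Starting from $S_0=0$, set

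$$\omega_j=1-\langle S_{j-1},\xi_j\rangle,\qquad S_j=S_{j-1}+\omega_j\xi_j-\mu .\tag{6}$$

Then $S_m/m$ is the error of the weighted average $\frac1m\sum_j\omega_j\xi_j$. The first lemma shows that $S_m$ stays of constant size in each fixed direction. All four lemmas are proved in the supplement below.

**Lemma 1.** *For every $m$ and every vector $v$:*

*(a) $\mathbb ES_m=0$, $\ \mathbb E\|S_m\|^2\le m$, and $\mathbb E\langle S_m,v\rangle^2\le\|v\|^2$;*

*(b) $\mathbb E\exp\langle S_m,v\rangle\le\exp(\|v\|^2)$ if $\|v\|\le1/2$;*

*(c) $\mathbb E\exp\langle S_m,v\rangle\le\exp\big((1+m\|\Sigma\|_2)\|v\|^2/2\big)$.*

Part (c) is useful when $\Sigma$ is small. The second lemma shows that projecting out one batch of landmarks makes it small, apart from a part with very little trace.

**Lemma 2.** *Let $Q$ project onto the orthogonal complement of $\xi_1,\dots,\xi_m$, and let $\Gamma=Q\Sigma Q$. For $t\ge4$, let $\Pi$ be the spectral projection of $\Gamma$ for eigenvalues above $t/m$. Then $\mathbb E\operatorname{tr}(\Pi\Gamma)\le2e^{-t/4}$.*

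### A Theoretical Analysis

We analyze the two steps separately and then collect the result in a theorem. Below, $c_1,c_2,\dots$ are positive absolute constants. Lemmas 1 and 2 give the following statement about the second step.

**Lemma 3.** *Let $a\ge0$ satisfy $0<A\le3F_*$, and draw $m\ge c_1\Phi(N,L)$ landmarks by (4). With probability at least $0.9$, there is a vector $d$ with $f_a+d\in V$ and*

$$\|d\|^2\le\epsilon F_*,\qquad|\langle d,f_a\rangle|\le\epsilon F_*,\qquad C\sum_i\big(|\langle d,z_i\rangle|-\epsilon\big)_+^p\le\epsilon^pF_* .$$

Note that the sample approximates the unprojected expansion $f_a$, whereas the first classifier is $Pf_a$. For a smooth loss $f_a$ has the better guarantee, as in the iterated Galerkin method of Sloan (1976).

**Lemma 4.** *Let $a$ solve the first step, with $\beta,\tau\le1/8$. Then $0<A\le3F_*$. For $p=1$ we have $F_{\tau+\beta}(f_a)\le(1+4\beta)F_*$. For $p=2$ we have $F(f_a)\le(1+6\beta^2)F_*$.*

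Take $d$ from Lemma 3 and put $d_i=(|\langle d,z_i\rangle|-\epsilon)_+$. For any $\sigma\in[0,1/4]$,

$$\big(1-\sigma-\epsilon-\langle f_a+d,z_i\rangle\big)_+\le\big(1-\sigma-\langle f_a,z_i\rangle\big)_++d_i .$$

Adding $d$ increases the regularizer by at most $\frac32\epsilon F_*$. For $p=2$ we also use $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$. For both losses we obtain

$$F_{\sigma+\epsilon}(f_a+d)\le(1+\epsilon)F_\sigma(f_a)+4\epsilon F_* .$$

By (2) and the optimality of $f_{\rm ref}$ on $V$,

$$F(f_{\rm ref})\le(1-\sigma-\epsilon)^{-2}\big[(1+\epsilon)F_\sigma(f_a)+4\epsilon F_*\big].$$

Applying Lemma 4, with $\sigma=\tau+\beta$ for $p=1$ and $\sigma=0$ for $p=2$, proves the main result.

**Theorem 1.** *Suppose $\beta,\tau\le1/8$ and $m\ge c_1\Phi(N,L)$. With probability at least $0.9$,*

$$F(f_{\rm ref})\le\big(1+c_2(\epsilon+\beta^p+\tau)\big)F_* .$$

*For $p=2$ the bound holds for every $\tau\in[0,1)$, without the term $\tau$.*

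**Remark:** Extra landmarks never increase the objective, so a factor $O(\log(1/\delta))$ in $m$ reduces the failure probability to $\delta$. Unlike the theorem of Li et al., Theorem 1 covers the final classifier and assumes no sparsity, incoherence or restricted eigenvalue bound. It replaces Maurey's $N^2$ by $N$ times logarithms. For a hard margin, one independent sample thus comes within logarithms of the best possible selection.

It also gives an advantage over uniform sampling. With $m_0$ uniform landmarks in the first step we have $\beta=\|\Gamma\|_2/\lambda$. By Lemma 2 and Markov's inequality, this is $O(\log(2m_0)/(\lambda m_0))$ with probability $0.99$. For the squared hinge loss, the two steps together therefore reach relative error $\epsilon$ with

$$\widetilde O\Big(1+\frac1{\lambda\sqrt\epsilon}+\frac{R_*}{\lambda\epsilon}\Big)$$

landmarks.

Uniform sampling alone can have relative error $\Omega(1/(\lambda m))$ even when $R_*\le2\lambda$. To see this, let $\lambda\le1/2$, $m\ge3$ and $W=1/(2\lambda m)$. Take $\lceil2+1/W\rceil$ orthonormal vectors, each forming a $1/(2m)$ fraction of the data, and put the remaining examples on one further orthogonal unit vector. The problem separates by coordinates. Each rare vector contributes $W/(1+2W)$ to $F_*$, so $F_*\le2$. Each is missed with probability at least $1/2$, and then contributes $W$. The expected relative error is at least $W/2$.

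## Worst-Case Instances

In this section we show that the number of landmarks and the exponent in Theorem 1 are tight, and that the theorem cannot be iterated. We take $\tau=0$ throughout.

### The Number of Landmarks

We use the hinge loss and an exact first step. Fix $\epsilon\le1/4$, a number $N\ge400$ with $N\epsilon\ge2$, and a rational $\nu$ with $L=\log(e/\nu)\ge6$. Define

$$M=(N/128)^2,\quad \ell=\min\{L/6,\ M/e^2\},\quad t=\min\{\ell,\ \tfrac12\log(M/\ell)\},$$

$$k=\lfloor\ell/t\rfloor,\qquad q=\lfloor N\sqrt k/4\rfloor .$$

Then $k,t\ge1$, $\ \ell/2\le kt\le L/6$, and $ke^{2t}\le M$. Since $q\ge N\sqrt k/8$, it follows that

$$qe^{-t}\ge16k,\qquad \frac{qt}2\ge\frac N{16}\sqrt{\frac{\ell t}2}\ge c_3\Phi(N,L).\tag{7}$$

For the last inequality, note that $\sqrt{\ell t}$ has order $N$ if $\ell=M/e^2$. Otherwise it has order $L$ or $\sqrt{L\log(e+N^2/L)}$, according to which term defines $t$.

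Put $A=2N\epsilon\ge4$ and $\gamma=A^{-1/2}$. Let $u$ be a unit vector orthogonal to $\mathbb R^q$. We use a simplex, as is usual in coreset lower bounds, together with one witness for each $k$-subset $B$ of $[q]$:

$$v_j=\gamma u+\tfrac12\big(\mathbf e_j-\mathbf 1/q\big),\qquad v_B=(1+\epsilon)\gamma u+\frac{\mathbf 1_B}{2\sqrt k}.$$

All these vectors lie in the unit ball. Choose a large, suitably divisible $n$. Split $s=2\nu n$ examples equally among the $v_j$, split the rest equally among the witnesses, and set $C=A/s$.

The function $u/\gamma$ has margin $1$ on each $v_j$ and $1+\epsilon$ on each witness. It equals $f_a$ when $a_i=C$ on the $s$ simplex examples and $a_i=0$ elsewhere, so it is optimal. This dual solution is unique, because any solution vanishes on the witnesses and has sum $A=Cs$. Thus $F_*=A/2=N\epsilon$ and $R_*=\nu$, as intended.

Draw $m\le qt/2$ landmarks by (4), and let $U$ be the number of vectors $v_j$ that are missed. By (7), $\mathbb EU=q(1-1/q)^m\ge qe^{-t}\ge16k$. The events of being missed are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $U\ge qe^{-t}/2\ge8k$ with probability at least $3/4$.

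Call a witness *exposed* if $B$ consists of missed indices. On the event above, the fraction of exposed witnesses is

$$\binom Uk\Big/\binom qk\ge\Big(\frac U{2q}\Big)^k\ge\Big(\frac{e^{-t}}4\Big)^k\ge e^{-0.4L}\ge8\nu .$$

The witnesses have total weight $C(n-s)\ge A/(4\nu)$ in the objective. The exposed ones therefore have weight at least $2A$.

Let $f$ be any combination of the sampled $v_j$, and write the sum of its coefficients as $bA$. Then $\|f\|^2\ge b^2A$, and the average margin over all $v_j$ is $b$. On an exposed witness,

$$\langle f,v_B\rangle=b\Big(1+\epsilon-\frac{A\sqrt k}{4q}\Big),$$

and the bracket is at most $1-\epsilon$. If $b\le0$, the loss on the simplex alone is at least $A=2F_*$. If $b>0$, then

$$F(f)\ge A\Big[\frac{b^2}2+2\big(1-b(1-\epsilon)\big)_+\Big]\ge\frac A{2(1-\epsilon)^2},$$

since for $\epsilon\le1/4$ the minimum is at $b=1/(1-\epsilon)$. In both cases $F(f)\ge(1+2\epsilon)F_*$.

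Now order the examples at random, and consider any rule that sees only $a$ and picks at most $m$ support vectors. Its picks are a uniform sample without replacement. They can be coupled to independent draws except with probability $m^2/s$, which is at most $1/4$ for large $n$.

For a hard margin, use one copy of each vector. The dual solution is uniform on the $v_j$, and a single exposed witness forces $b\ge1/(1-\epsilon)$ for every feasible $f$. If $L\ge6\log N$, then $t=\frac12\log(M/\ell)$, so $q/k\le32\sqrt{2t}\,e^t$. The instance then has at most $2(eq/k)^k=e^{O(L)}$ examples, and we may pad it with copies of a witness. We have proved the following.

**Theorem 2.** *For all $\epsilon,N,\nu$ as above, there is a hinge loss problem with these parameters on which $m\le c_3\Phi(N,L)$ landmarks sampled from the exact dual solution give*

$$F(f_{\rm ref})\ge(1+2\epsilon)F_*$$

*with probability at least $1/2$. On randomly ordered examples, the same holds for every rule that selects support vectors from the dual solution alone. For a hard margin and every $n\ge N^{c_4}$, the rule (4) needs $\Omega(\Phi(N,\log n))$ landmarks in the worst case.*

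**Remark:** All three regimes of (5) therefore occur. For a hard margin with $N^{c_4}\le n\le e^N$, Theorems 1 and 2 give $\Theta(N\sqrt{\log n\log N})$. We do not claim that $\Phi$ is tight for the squared hinge loss.

### The Exponent

Let $u,v,w$ be orthonormal, $0<\sigma\le1/4$ and $C=1$. The function $\phi(x)=x^2/2+6(1-x/2)_+^p$ is minimized at $x_p$, where $x_1=2$ and $x_2=3/2$. Put $g=(1+\sigma^2/4)/x_p$. Take six copies of $z_0=u/2$ and one copy each of

$$z_1=\sigma v,\qquad z_2=gu-\sigma v+w/2,\qquad z_3=gu+w/2 .$$

Use $z_0$ and $z_3$ as the first landmarks, so that $\beta=2\sigma^2$. The first classifier is $x_pu$, and its objective is at most $3$. It has margin above $1$ on $z_2$ and $z_3$, so their dual variables vanish. Hence $V\subseteq\operatorname{span}(u,v)$ for every $m$.

For $p=1$, dropping the positive parts in the losses of $z_1$ and $z_2$ gives

$$F(xu+yv)\ge\phi(x)-gx+2\ge3-\sigma^2/4 .$$

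On the other hand, $F(2u+\sigma v+2\sigma^2w)=3-\sigma^2/2+2\sigma^4$. The gap is at least $\sigma^2/8$.

For $p=2$, let $xu+yv$ minimize $F$ on the plane, and let $h_i=(1-\langle xu+yv,z_i\rangle)_+$. Stationarity reads

$$x=6h_0+2g(h_2+h_3),\qquad y=2\sigma(h_1-h_2).$$

The first equation gives $x\ge3/2$, hence $h_3=0$, $h_0\le1/4$ and $x\le3/2+2gh_2$. The second, with $h_1\ge1-\sigma y$, gives $\sigma y\ge\sigma^2-2\sigma^2h_2$. Therefore

$$h_2\ge1-gx+\sigma y\ge\tfrac34\sigma^2-2(g^2+\sigma^2)h_2,$$

and $h_2\ge\sigma^2/3$. The derivative of $F$ along $w$ equals $-h_2$ at this point and is $2$-Lipschitz. The gap is thus at least $h_2^2/4\ge\sigma^4/36$. Since $F_*\le3$, we obtain the following.

**Theorem 3.** *For $p\in\{1,2\}$ and every $\beta\in(0,1/8]$, there are a dataset and first landmarks with this $\beta$ such that $F(f_{\rm ref})\ge(1+\beta^p/432)F_*$ for every $m$ and every sample.*

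### Refining Twice

The refined classifier has a dual solution of its own, and it is tempting to sample from it again. Let $m\ge4$, $\delta=1/(10m)$ and $C=2\delta$, and use the hinge loss. Take $100m$ copies each of

$$z_1=\big(\tfrac14,0\big),\qquad z_2=\big(\tfrac{1-\delta}4,\tfrac34\big),\qquad z_3=\big(\tfrac12,-\tfrac34\big),$$

and one copy of $z_4=(0,1)$. Each large group has weight $20$, and $1/\lambda=60+2\delta$.

A uniform sample of $m$ landmarks spans the plane with probability at least $1-3^{1-m}$. The first classifier is then the exact solution $(4,2\delta)=16z_1+2\delta z_4$. Its margins are $1$, $1+\delta/2$, $2-3\delta/2$ and $2\delta$. Its dual mass is $16$ on the first group and $2\delta$ on $z_4$, and $F_*\le8+2\delta$.

With probability at least $1-m\delta/8$, the first refinement samples only copies of $z_1$. Its solution is $(4/(1-\delta),0)$, with relative error $O(1/m)$. Now $z_1$ and $z_3$ have margin above $1$. The dual mass is $16/(1-\delta)^2<20$ on the second group and $2\delta$ on $z_4$.

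With probability at least $1-m\delta/8$, the second refinement therefore samples only copies of $z_2$. Since $\langle z_2,z_3\rangle<0$, every multiple of $z_2$ has nonpositive margin on a whole large group, and its objective is at least $20$. The three failure probabilities sum to less than $0.1$.

**Theorem 4.** *For every $m\ge4$ there is a planar hinge loss problem with $\lambda\in[1/61,1/60]$ on which the following holds with probability at least $0.9$. Uniform landmarks give the exact SVM, and one refinement gives relative error $O(1/m)$. A second refinement gives objective above $2F_*$ and nonpositive margin on more than $33\%$ of the examples.*

This is consistent with Theorem 1. Landmarks sampled from a dual solution preserve the objective, but they need not make $\beta$ small.

## Conclusions

We have analyzed the sampling step of the refined Nyström SVM for arbitrary bounded kernels. For the hinge loss, its worst-case cost is $\Theta(\Phi(N,L))$ landmarks, and no other rule that picks support vectors from the dual solution alone does better. The first-step error enters linearly for the hinge loss and quadratically for the squared hinge loss, where refinement provably improves on uniform sampling. The guarantee covers one refinement and can fail for a second.

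## References

M. Al, T. Chanyaswad, and S.-Y. Kung. Supervising Nyström methods via negative margin support vector selection. arXiv:1805.04018, 2018.

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. In *ICML*, 2025.

A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.

A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. In *ICML*, 2013.

A. Della Vecchia, J. Mourtada, E. De Vito, and L. Rosasco. Regularized ERM on random subspaces. In *AISTATS*, 2021.

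R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.

B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, 2009.

S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

C.-J. Hsieh, S. Si, and I. S. Dhillon. Fast prediction for large-scale kernel machines. In *NIPS*, 2014.

Z. Li, T. Yang, L. Zhang, and R. Jin. Fast and accurate refined Nyström based kernel SVM. In *AAAI*, 2016.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

C. J. Oates, M. Girolami, and N. Chopin. Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 2017.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 2020.

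G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

I. H. Sloan. Improvement by iteration for compact operator equations. *Mathematics of Computation*, 1976.

G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *NIPS*, 2001.

T. Yang, Y.-F. Li, M. Mahdavi, R. Jin, and Z.-H. Zhou. Nyström method vs random Fourier features: A theoretical and empirical comparison. In *NIPS*, 2012.

T. Yang, L. Zhang, R. Jin, and S. Zhu. Theory of dual-sparse regularized randomized reduction. In *ICML*, 2015.

## Supplement

### Proof of Lemma 1

The recursion (6) reads $S_j=(I-\xi_j\xi_j^\top)S_{j-1}+\xi_j-\mu$. Run it backwards on the test vector by setting

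$$v_m=v,\qquad v_{j-1}=(I-\xi_j\xi_j^\top)v_j,\qquad b_j=\langle\xi_j,v_j\rangle .$$

Let $\mathbb E_j$ condition on $\xi_{j+1},\dots,\xi_m$, which determine $v_j$. Then $\langle S_j,v_j\rangle=\langle S_{j-1},v_{j-1}\rangle+b_j-\mathbb E_jb_j$. Also $\|v_{j-1}\|^2=\|v_j\|^2-(2-\|\xi_j\|^2)b_j^2\le\|v_j\|^2-b_j^2$. Summing gives

$$\langle S_m,v\rangle=\sum_j(b_j-\mathbb E_jb_j),\qquad\sum_jb_j^2\le\|v\|^2 .\tag{8}$$

The first sum is a martingale in decreasing order of $j$, and the second bound holds for every sample.

For (a), (8) gives mean zero and $\mathbb E\langle S_m,v\rangle^2\le\mathbb E\sum_jb_j^2\le\|v\|^2$. Moreover $S_m=\sum_jD_j(\xi_j-\mu)$, where $D_j$ is a contraction determined by $\xi_{j+1},\dots,\xi_m$. The terms are orthogonal in expectation, so $\mathbb E\|S_m\|^2\le m$.

For (b), we have $|b_j|\le1/2$, where $e^{b-b^2}\le1+b$. Hence $\mathbb E_j\exp(b_j-\mathbb E_jb_j-b_j^2)\le1$. Integrating out $\xi_1,\xi_2,\dots$ in turn gives $\mathbb E\exp(\langle S_m,v\rangle-\sum_jb_j^2)\le1$, and (8) completes the proof.

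For (c), use $e^{b-b^2/2}\le1+b+b^2/2$, which holds for all real $b$ (Bercu and Touati, 2008). The same argument gives

$$\mathbb E\exp\Big(\langle S_m,v\rangle-\tfrac12\sum_jb_j^2-\tfrac12\sum_j\mathbb E_jb_j^2\Big)\le1 .$$

Now apply (8) and $\mathbb E_jb_j^2\le\|\Sigma\|_2\|v\|^2$. ∎

### Proof of Lemma 2

For independent random symmetric matrices $X_j$, Tropp (2012, Lemma 3.4) shows that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$

Since $\log x\le x-1$, and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb Ee^{-\xi_j\xi_j^\top}\preceq-\Sigma/2$. Apply Tropp's inequality to $Y=\frac m2\Sigma-\sum_j\xi_j\xi_j^\top$, treating the first term as a deterministic summand. This gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$.

Following Minsker (2017), we remove the dimension by using the nonnegative convex function $\psi(y)=e^y-1-y$:

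$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y\le m/2 .$$

Let $u_i$ be an orthonormal eigenbasis of $\Gamma$ on the range of $Q$, with eigenvalues $\theta_i$. Then $\langle u_i,Yu_i\rangle=m\theta_i/2$, so Jensen's inequality gives $\sum_i\psi(m\theta_i/2)\le\operatorname{tr}\psi(Y)$.

Comparing power series shows $\psi(y)\ge y(e^{y/2}-1)$ for $y\geq 0$, and this is at least $\frac12ye^{y/2}$ for $y\ge2$. Thus $\psi(m\theta_i/2)\ge\frac m4e^{t/4}\theta_i$ whenever $\theta_i>t/m$. Summing and taking expectations proves the lemma. ∎

### Proof of Lemma 3

Let $m'=\lfloor m/2\rfloor$. Each sampled vector has mean $\mu=f_a/A$. We give three constructions of $d=\frac A{m'}(S+T)$ with $f_a+d\in V$. Each comes with a number $\rho\ge1$ such that, for all $\|v\|\le1$,

$$\mathbb E\|S\|^2\le m',\quad\mathbb E\langle S,v\rangle^2\le1,\quad\mathbb Ee^{(L/\rho)\langle S,v\rangle}\le e^{L/2},\quad\mathbb E\|T\|^2\le\min\{\rho^2,2m'\}.\tag{9}$$

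*Construction 1: $\rho=\sqrt{m'}$.* Take $S=0$, and let $T$ be the sum of $m'$ centered samples.

*Construction 2: $\rho=2L$.* Take $T=0$, and obtain $S$ from (6) on $m'$ samples. Lemma 1(a,b) gives (9).

*Construction 3: $\rho=\sqrt{L(1+t)}$, where $t=4\log(e+m'/L)$.* Form $Q,\Gamma,\Pi$ from the first $m'$ samples as in Lemma 2, and condition on those samples. Call the next $m'$ samples $w_j$, and split

$$Qw_j=\xi_j+\zeta_j,\qquad\xi_j=(Q-\Pi)w_j,\qquad\zeta_j=\Pi w_j .$$

Run (6) on the $\xi_j$, whose mean is $(Q-\Pi)\mu$, to obtain weights $\omega_j$ and the final sum $S$. Put $T=\sum_j(\omega_j\zeta_j-\Pi\mu)$. Then

$$\mu+\frac{S+T}{m'}=(I-Q)\mu+\frac1{m'}\sum_j\omega_jQw_j\in V .$$

The second moment of $\xi_j$ has norm at most $t/m'$, so Lemma 1(a,c) gives the three bounds on $S$.

Since $\Pi$ is a spectral projection of $\Gamma$, we have $\mathbb E\zeta_j\xi_j^\top=\Pi\Gamma(Q-\Pi)=0$. Hence $\omega_j\zeta_j$ has mean $\Pi\mu$ given $w_1,\dots,w_{j-1}$, and $T$ is a sum of martingale differences. The partial sum $S_{j-1}$ is independent of $w_j$, so Lemma 1(a) gives $\mathbb E[\omega_j^2\mid w_j]\le2$. It follows that $\mathbb E\|T\|^2\le2m'\operatorname{tr}(\Pi\Gamma)\le2m'$. Averaging over the first batch with Lemma 2 also gives $\mathbb E\|T\|^2\le4m'e^{-t/4}\le4L\le\rho^2$. This proves (9).

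Use the construction with the smallest $\rho$. We claim that $N\rho/m'$ is as small as we like once $c_1$ is large. This is immediate when the minimum in (5) is $N$ or $L$. In the remaining case put $x=m'/L$ and $y=N/\sqrt L$, so that $x\ge c\,y\sqrt{\log(e+y^2)}$ with $c=c_1/3$. The function $\sqrt{\log(e+x)}/x$ is decreasing, and at this lower bound $e+x\le(c+1)(e+y^2)$. Therefore

$$\frac{N\rho}{m'}\le\frac{y\sqrt{5\log(e+x)}}x\le\frac{\sqrt{5(1+\log(c+1))}}c,$$

which proves the claim. Since $A\le3N\epsilon$, we may assume that $\eta=A\rho/m'$ is at most $\epsilon/2000$.

By (9) and $\|f_a\|\le A$,

$$\mathbb E\|d\|^2\le6A\eta,\qquad\mathbb E|\langle d,f_a\rangle|\le2A\eta,\qquad\frac A{m'}\mathbb E\|T\|\le\eta .$$

By Markov's inequality, with probability at least $0.97$ the first two conclusions hold and $\frac A{m'}\|T\|\le\epsilon/2$. On this event,

$$\big(|\langle d,z_i\rangle|-\epsilon\big)_+\le X_i:=\Big(\frac A{m'}|\langle S,z_i\rangle|-\frac\epsilon2\Big)_+ .$$

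For $x\ge0$, the exponential bound in (9) gives

$$\Pr(X_i>x)\le2\exp\Big(\frac L2-\frac L\eta\Big(\frac\epsilon2+x\Big)\Big)\le0.01\,\nu\,e^{-x/\eta}.$$

If $\nu=1/n$, all $X_i$ vanish with probability at least $0.99$. Otherwise $Cn\nu=F_*$, so $\mathbb E[C\sum_iX_i^p]\le0.02\,\eta^pF_*$, and $C\sum_iX_i^p\le\epsilon^pF_*$ with probability at least $0.98$. A union bound completes the proof. ∎

### Proof of Lemma 4

Let $\hat f=Pf_a$, $\ \widehat F=F_\tau(\hat f)>0$ and $r=f_a-\hat f$. The map $a\mapsto(I-P)f_a$ has squared norm $\|K-\widehat K\|_2$. Hence

$$\|r\|^2\le\frac\beta C\|a\|_2^2,\qquad C\sum_i\langle r,z_i\rangle^2\le\beta\|r\|^2 .\tag{10}$$

If $\beta=0$, which includes the hard margin case, then $r=0$ and all terms involving $r$ below vanish.

*Hinge loss.* Since $a_i\le C$, (10) gives $\|r\|^2\le\beta A$. Strong duality gives $\widehat F=(1-\tau)A-\frac12\|\hat f\|^2$. Together with $\widehat F\ge\frac12\|\hat f\|^2$, this shows $0<(1-\tau)A\le2\widehat F$. Weak duality for the full problem and $r\perp\hat f$ give

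$$F_*\ge(1-\tau)A-\tfrac12\|f_a\|^2=\widehat F-\tfrac12\|r\|^2 .$$

Therefore $(1-\tau-\beta)A\le2F_*$, so $A\le3F_*$. Using $(|x|-\beta)_+\le x^2/(4\beta)$ and (10),

$$F_{\tau+\beta}(f_a)\le\widehat F+\tfrac12\|r\|^2+C\sum_i\big(|\langle r,z_i\rangle|-\beta\big)_+\le F_*+\tfrac54\|r\|^2\le(1+4\beta)F_* .$$

*Squared hinge loss.* Here $\tau=0$ and $a_i=2Ch_i$, where $h_i=(1-\langle\hat f,z_i\rangle)_+$. From $\|\hat f\|^2=\langle\hat f,f_a\rangle=\sum_ia_i(1-h_i)$ we get $A=2\widehat F$. Also $\|a\|_2^2\le4C\widehat F$, so $\|r\|^2\le4\beta\widehat F$.

We have $\nabla F(\hat f)=-r$, and $F$ is $1$-strongly convex, so $F_*\ge\widehat F-\frac12\|r\|^2$. Hence $\widehat F\le\frac43F_*$ and $A\le3F_*$. The derivative of the squared hinge loss is $2$-Lipschitz, so

$$F(\hat f+r)\le\widehat F-\tfrac12\|r\|^2+C\sum_i\langle r,z_i\rangle^2\le F_*+4\beta^2\widehat F\le(1+6\beta^2)F_* .\qquad∎$$
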